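\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf E}
\newcommand{\Pp}{\mathsf P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Q}{\mathsf Q_\tau}
\newcommand{\Qh}{\widehat{\mathsf Q}_\tau}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathbf V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\ii}{\mathrm i}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}

\title{Limit Laws for Nonparametric Dyadic Quantile Regression\\ under Arbitrary Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper derives the limit laws of the local linear quantile regression estimator for directed dyadic data without restricting the dependence between dyads that share a node. Bravo, Li and Li (2026) prove asymptotic normality when the node projection of the score is non-degenerate and when the residuals are independent. We remove this dichotomy and keep only their regularity conditions. Let $m$ be the order of the number of nodes in the kernel window. If the standard deviation of the score is of larger order than $1/m$, the vector of level and slope estimates is asymptotically normal. Otherwise $m$ times the estimation error converges, along subsequences, to a minimiser of a random convex function built from a Gaussian vector, a Gaussian chaos and an independent Poisson process. For smooth graphons we obtain the limit in closed form and characterise its normality. Finally, when the slope is much noisier than the level, we show that every probability law can be a subsequential limit of the level estimate in one fixed model.
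\end{abstract}

\section{Introduction}

Trade flows, cross-border asset positions and friendship nominations are recorded on ordered pairs of units. An unobserved attribute of one unit enters every pair to which that unit belongs. The strength of the resulting dependence determines both the convergence rate and the limit law of an estimator.

Suppose that we observe a $d$-dimensional covariate $X_i$ for each of $n$ nodes and an outcome $Y_{ij}$ for each ordered pair. Our target is the conditional $\tau$-quantile of $Y_{ij}$ given $W_{ij}=(X_i^\top,X_j^\top)^\top$. Bravo, Li and Li (2026), henceforth BLL, estimate it by local linear smoothing with bandwidth $h$. Their main theorem gives a normal limit in two polar cases: (a) the node projection of the score is non-degenerate, and (b) the residuals are i.i.d.\ and independent of all node attributes. Many simple models belong to neither case. Examples are a node effect that vanishes at the evaluation point, a product of two centred node effects, and a node-specific scale in a median regression.

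For sample means, the effect of degeneracy is well understood. Menzel (2021) shows that the limit can contain a second-order Gaussian chaos, and Davezies, D'Haultf{\oe}uille and Guyonvarch (2021) and Le Minh (2026) obtain chaos limits for empirical processes and $U$-statistics of exchangeable arrays. When the model varies with the sample size, part of the chaos can turn Gaussian; see Chiang and Sasaki (2023) and, for quadratic forms, Bhattacharya et al.\ (2024).

The limit theory for kernel estimators has remained Gaussian. Graham, Niu and Powell (2024) and Cattaneo, Feng and Underwood (2024) study dyadic density estimation, where smoothing in the outcome makes the chaos negligible. For regression, Graham, Niu and Powell (2021) derive minimax rates, and Ding (2026) proves normality under non-degeneracy. Gueyap Kounga (2026) gives a two-regime central limit theorem for conditional distribution estimators, and points out that a vanishing projection does not by itself yield the second regime. For linear quantile regression with two-way clustering, Hounyo and Lin (2026) prove normality when the node interaction is negligible and note that it can fail otherwise.

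We make three contributions. First, Theorem 1 describes the limit laws of the level and slope estimates under the regularity conditions of BLL alone, with no condition on degeneracy and no upper restriction on the bandwidth other than $h\to0$. At the fastest rate, $(nh^d)^{-1}$, the estimator need not be asymptotically linear. A bounded number of nodes can then shape the loss function, so the answer cannot be read off a limit theorem for the score. Second, Theorem 2 gives a closed-form limit at degenerate points of smooth graphons. It contains a variance term that is absent from both cases of BLL and is of first order at the optimal bandwidth. Third, two propositions show that these results cannot be simplified. The Poisson term can destroy normality even if the scores are i.i.d., and no limit theorem for the level alone is possible, without further assumptions, when the slope is much noisier. To our knowledge, these limit laws are new for quantile regression with dyadic or two-way clustered data.

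Several of our tools are borrowed. The convexity argument is that of Pollard (1991), Knight (1998) and Hjort and Pollard (2011). Minimisers of Poisson functionals are familiar from extremal regression (Knight, 2001; Chernozhukov, 2005), although here they arise at a central quantile. Lemma 3 adapts the martingale method of Hall (1984) and de Jong (1987), and the limiting kernel is constructed as in Szegedy (2011). Proposition 2 is modelled on the universal laws of Doeblin (1940). Davezies, D'Haultf{\oe}uille and Guyonvarch (2025) observed, for least squares, that coordinates with different rates can invalidate linearisation.

Section 2 defines the estimator and Section 3 states the limit theory. Section 4 presents the examples and Section 5 concludes. Appendix A proves the main results, using the lemmas in Appendix B.

\section{The local linear dyadic quantile estimator}

We work with the conditionally independent dyad model
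\[
Y_{ij}=H(\xi_i,\xi_j,V_{ij}),\qquad \xi_i=(X_i,U_i),\qquad 1\le i\ne j\le n. \tag{2.1}
\]
The graphon $H$ is an arbitrary measurable function. The node attributes $\xi_i$ are i.i.d., and the shocks $V_{ij}$ are i.i.d.\ and independent of them. Fix $\tau\in(0,1)$ and $w=(x_\circ^\top,x_\bullet^\top)^\top$. Let $\Q(\cdot)$ be the conditional $\tau$-quantile function and $R_{ij}=Y_{ij}-\Q(W_{ij})$. Put
\[
\rho_\tau(x)=x\{\tau-I(x<0)\},\qquad \psi_\tau(x)=I(x\le0)-\tau,\qquad m=nh^d,\qquad p=2d+1.
\]
For $s=(s_\circ^\top,s_\bullet^\top)^\top\in\R^{2d}$, let $z=z(s)=(1,s^\top)^\top$. Given a kernel $K$, write $K_{ij}=K((W_{ij}-w)/h)$ and $Z_{ij}=z((W_{ij}-w)/h)$. The estimator $\widehat\beta\in\R^p$ is any measurable minimiser of
\[
\sum_{i\ne j}K_{ij}\{\rho_\tau(Y_{ij}-Z_{ij}^\top\beta)-\rho_\tau(Y_{ij})\}. \tag{2.2}
\]
Its first coordinate is the level estimate $\Qh(w)$, and the others estimate $h\Q'(w)$. A subscript $1$ on a vector denotes its first coordinate, and $\mathbf e_1$ is the first unit vector.

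\section{Asymptotic theory}

\subsection{Convergence rate and limit laws}

Let $f_X$, $f_W$ and $f_{Y|W}$ be the densities of $X_i$, of $W_{ij}$, and of $Y_{ij}$ given $W_{ij}$.

\begin{assumption}
The function $\Q(\cdot)$ is twice continuously differentiable near $w$.
\end{assumption}

\begin{assumption}
(i) The density $f_X$ is continuous and positive near $x_\circ$ and $x_\bullet$. (ii) For $w'$ near $w$, $f_{Y|W}(y|w')$ is bounded uniformly in $(y,w')$. It is jointly continuous and positive near $(\Q(w),w)$.
\end{assumption}

\begin{assumption}
(i) The kernel $K$ is a continuous probability density, supported in $[-1,1]^{2d}$, with $K(-s)=K(s)$. (ii) $h\to0$ and $m\to\infty$.
\end{assumption}

\begin{remark}
These are Assumptions 1--3 of BLL. We state $K\ge0$ explicitly because both their proof and ours use the convexity of (2.2). The size of the support is a normalisation. The assumptions concern the law of a single dyad and say nothing about dependence. Accordingly, Theorem 1 and its proof remain valid when the graphon changes with $n$, provided that the law of $(Y_{12},W_{12})$ does not.
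\end{remark}

Define
\[
f_0=f_{Y|W}(\Q(w)|w)f_W(w),\quad \V=f_0\int zz^\top K\,ds,\quad b_\tau(w)=\frac12\int s^\top\Q''(w)s\,K(s)\,ds.
\]
The matrix $\V$ is positive definite and $\V\mathbf e_1=f_0\mathbf e_1$. Let $\beta_n$ minimise the expectation of (2.2), and put $\varepsilon_{ij}=Y_{ij}-Z_{ij}^\top\beta_n$. The score and its two scales are
\[
S_n=\frac1{m^2}\sum_{i\ne j}K_{ij}Z_{ij}\psi_\tau(\varepsilon_{ij}),\qquad
\sigma_n^2=\frac{\Var(S_{n,1})}{f_0^2},\qquad \varrho_n^2=\operatorname{tr}\Var(S_n)+\frac1{m^2}. \tag{3.1}
\]
The rescaled error $m(\widehat\beta-\beta_n)$ minimises
\[
\Lambda_n(t)=\frac1m\sum_{i\ne j}\ell_{ij}(t),\qquad \ell_{ij}(t)=K_{ij}\{\rho_\tau(m\varepsilon_{ij}-Z_{ij}^\top t)-\rho_\tau(m\varepsilon_{ij})\}.
\]

Two features of the model produce non-normal limits. The first is the contribution of a single node to this loss,
\[
\phi_n(\xi;t)=\frac{n-1}{m}\,\E[\ell_{12}(t)+\ell_{21}(t)\mid\xi_1=\xi]. \tag{3.2}
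\]
For a suitable constant $L$, it belongs to the set $\mathcal C$ of convex $L$-Lipschitz functions of $t$ that vanish at $0$. This set is compact under the norm $\|\phi\|=\sup_t|\phi(t)|/(1+|t|^2)$. Let $\mu_n$ be $n$ times the law of $\phi_n(\xi_1;\cdot)$, restricted to $\mathcal C\setminus\{0\}$. The second feature is the interaction kernel
\[
\kappa_n(\xi,\xi')=\E[K_{12}\psi_\tau(\varepsilon_{12})\mid\xi_1=\xi,\xi_2=\xi']. \tag{3.3}
\]
We regard it as an operator on $L^2(\nu_n)$, where $\nu_n$ is $h^{-d}$ times the law of $\xi_1$.

We now describe the limits. Let $(\cS,\nu)$ be a finite measure space in which each point has a position in $[-1,1]^d$. A pair of points then determines a vector $s\in\R^{2d}$, and hence $z$. Let $\mathbb W$ be a white noise, that is, a centred Gaussian process on $L^2(\nu)$ whose covariance is the inner product. The double Wiener--It\^o integral $\mathbb I$ is the continuous linear extension to $L^2(\nu\otimes\nu)$ of
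\[
\mathbb I(f\otimes f')=\mathbb W(f)\mathbb W(f')-\int ff'\,d\nu .
\]
Take a kernel $\kappa\in L^2(\nu\otimes\nu)$ and a centred vector $\mathbb N$ that is jointly Gaussian with $\mathbb W$. Let $\mathbb M$ be a Poisson process on $\mathcal C\setminus\{0\}$ with intensity $\mu$, independent of $(\mathbb N,\mathbb W)$. Set
\[
\Lambda(t)=\frac12t^\top\V t+t^\top\{\mathbb N+\mathbb I(z\kappa)\}+\int\phi(t)\,(\mathbb M-\mu)(d\phi). \tag{3.4}
\]
The compensated integral is defined in $L^2$ for rational $t$ and extended by continuity.

\begin{theorem}
Let Assumptions 1--3 hold.

(i) We have $\beta_n=(\Q(w)+b_\tau(w)h^2,\ h\Q'(w)^\top)^\top+o(h^2)$ and $\widehat\beta-\beta_n=O_P(\varrho_n)$, where $m^{-1}\le\varrho_n=O(m^{-1/2})$.

(ii) Suppose that $m\varrho_n\to\infty$. Then $\widehat\beta-\beta_n=-\V^{-1}S_n+o_P(\varrho_n)$. Along any subsequence on which $\Var(S_n)/\varrho_n^2\to\Sigma$,
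\[
\varrho_n^{-1}(\widehat\beta-\beta_n)\dto\mathsf N(0,\V^{-1}\Sigma\V^{-1}).
\]
In particular, if $\varrho_n=O(\sigma_n)$, then $\sigma_n^{-1}\{\Qh(w)-\beta_{n,1}\}\dto\mathsf N(0,1)$.

(iii) Suppose that $m\varrho_n=O(1)$. Every subsequence has a further subsequence along which $\mu_n$ converges vaguely to a measure $\mu$, the singular values of $\kappa_n$ converge to those of a kernel $\kappa$, and
\[
\big(\Lambda_n,\ m(\widehat\beta-\beta_n)\big)\dto(\Lambda,\mathbb T). \tag{3.5}
\]
Here $\Lambda$ is a convex function of the form (3.4), $\mathbb T$ minimises $\Lambda$, and functions carry the topology of locally uniform convergence.

(iv) In (iii), the minimiser of $\Lambda$ is almost surely unique if $x_\circ\ne x_\bullet$, or if $\mu=0$, or if
\[
\liminf_{n\to\infty}\ h^{-2d}\,\E\big[K_{12}^2\Var\{\psi_\tau(\varepsilon_{12})\mid\xi_1,\xi_2\}\big]>0. \tag{3.6}
\]
If $x_\circ\ne x_\bullet$, then $\mathbb T_1$ has unbounded support, and it is not normal when $\kappa\ne0$.
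\end{theorem}

\begin{remark}
(i) Every sequence has a subsequence covered by part (ii) or part (iii), so no model is excluded. If $h^2=O(\varrho_n)$, the centring $\beta_{n,1}$ may be replaced by $\Q(w)+b_\tau(w)h^2$.

(ii) Theorem 1 of BLL is a special case. Their variance is
\[
\frac{\nu_\tau(w)}{m}+\frac{\nu_\tau^\dag(w)}{n(n-1)h^{2d}},\qquad \nu_\tau^\dag(w)=\frac{\tau(1-\tau)f_W(w)}{f_0^2}\int K^2\,ds.
\]
Up to a factor tending to one, the first term is the variance of the node projection of $S_{n,1}/f_0$, computed with $R_{ij}$ in place of $\varepsilon_{ij}$. By (A.2) below, this replacement changes the standard deviation by $O(h/\sqrt m)$. In their case (a), $\nu_\tau(w)$ is bounded away from zero. Hence $\sigma_n^2\sim\nu_\tau(w)/m\asymp\varrho_n^2$ and part (ii) applies. In their case (b), the bandwidth condition is $h^2=O(1/m)$. Then $\kappa_n$ and $\|\phi_n\|$ are uniformly $O(1/m)$, and the node projection of $mS_n$ has variance $O(1/m)$. Part (iii) therefore applies with $\mu=0$ and $\kappa=0$, and (A.4) gives $\mathbb T_1\sim\mathsf N(0,\nu_\tau^\dag(w))$.

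(iii) If $\mu=0$, then $\mathbb T=-\V^{-1}\{\mathbb N+\mathbb I(z\kappa)\}$. In general, each point of $\mathbb M$ represents one node whose $O(m)$ local dyads change the loss by a non-negligible amount. This happens, for instance, when a positive fraction of its residuals lies within $O(1/m)$ of zero, which a bounded density $f_{Y|W}$ does not prevent.
\end{remark}

\subsection{An explicit limit for smooth graphons}

Let $x_\circ\ne x_\bullet$. By reparametrising $H$, we may take $U_i$ to be independent of $X_i$, with law $P_U$. Define
\[
\Gamma(y,w')=\Pp(R_{12}\le y\mid W_{12}=w',U_1,U_2)-\tau,\quad \Gamma_\circ=\E[\Gamma\mid U_1],\quad\Gamma_\bullet=\E[\Gamma\mid U_2].
\]
We regard these as maps from $(y,w')$ into $L^2(P_U\otimes P_U)$, $L^2(P_U)$ and $L^2(P_U)$, respectively.

\begin{assumption}
At $(0,w)$, the map $\Gamma$ is continuous and the maps $\Gamma_\circ$ and $\Gamma_\bullet$ are Fr\'echet differentiable.
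\end{assumption}

Put $\gamma=\Gamma(0,w)$, and let $\dot\gamma_\circ$ and $\dot\gamma_\bullet$ be the gradients of $\Gamma_\circ$ and $\Gamma_\bullet$ in $w'$ at $(0,w)$. Let $\cS$ consist of the triples $(\iota,s_\iota,u)$ with $\iota\in\{\circ,\bullet\}$ and $s_\iota\in[-1,1]^d$, and let $\nu=f_X(x_\iota)\,ds_\iota\,P_U(du)$. The kernel $K\gamma$ equals $K(s)\gamma(u,u')$ at the pair $((\circ,s_\circ,u),(\bullet,s_\bullet,u'))$ and is zero at all other pairs. Finally, let
\begin{align*}
g(\circ,s_\circ,u)&=f_X(x_\bullet)\int K(s)\,s^\top\dot\gamma_\circ(u)\,ds_\bullet,\\
g(\bullet,s_\bullet,u)&=f_X(x_\circ)\int K(s)\,s^\top\dot\gamma_\bullet(u)\,ds_\circ .
\end{align*}

\begin{theorem}
Let Assumptions 1--4 hold and $x_\circ\ne x_\bullet$.

(i) If $\Gamma_\circ(0,w)$ and $\Gamma_\bullet(0,w)$ are not both zero, then $\sigma_n\asymp m^{-1/2}$ and $\sigma_n^{-1}\{\Qh(w)-\beta_{n,1}\}\dto\mathsf N(0,1)$.

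(ii) If both are zero and $\sqrt m\,h\to c\in[0,\infty)$, then
\[
m\{\Qh(w)-\Q(w)-b_\tau(w)h^2\}\dto-f_0^{-1}\{c\,\mathbb W(g)+\mathbb I(K\gamma)+\mathbb N_0\}, \tag{3.7}
\]
where $\mathbb N_0$ is independent of $\mathbb W$ and centred normal with variance $\{\tau(1-\tau)-\E\gamma^2\}f_W(w)\int K^2ds$. The limit has variance $\nu_\tau^\dag(w)+c^2\nu_\tau^\ddag(w)$, with $\nu_\tau^\ddag(w)=f_0^{-2}\int g^2d\nu$. It is normal if and only if $\gamma=0$.
\end{theorem}

\begin{remark}
In case (ii), $\sigma_n=O(h/\sqrt m+1/m)$ for any bandwidth. The condition $h^2=O(\sigma_n)$ of BLL therefore forces $\sqrt m\,h=O(1)$, and (3.7) covers all their bandwidths along subsequences. For $h=c_0n^{-1/(d+2)}$, the limit of $n^{2/(d+2)}\{\Qh(w)-\Q(w)\}$ has second moment
\[
b_\tau^2(w)\,c_0^4+\nu_\tau^\ddag(w)\,c_0^{2-d}+\nu_\tau^\dag(w)\,c_0^{-2d}.
\]
Thus degeneracy at the single point $w$ already gives the rate of independent data. The middle term records the node effects at neighbouring points, and in general it changes both the variance and the best constant $c_0$.
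\end{remark}

\section{Examples}

All examples have $\tau=1/2$, $x_\circ\ne x_\bullet$ and $U_i$ independent of $X_i$. They satisfy Assumptions 1--3.

\subsection{Node effects that vanish at the evaluation point}

Let $R_{ij}=a(X_i)U_i+\vartheta U_iU_j+V_{ij}$, where the $U_i$ are symmetric signs, the $V_{ij}$ are standard normal, and $a$ is smooth with $a(x_\circ)=0$. Write $\Phi$ for the standard normal distribution function. Theorem 2(ii) applies with
\[
\gamma(u,u')=-\{\Phi(\vartheta)-\tfrac12\}uu',\qquad s^\top\dot\gamma_\circ(u)=-\Phi'(\vartheta)\,u\,s_\circ^\top a'(x_\circ),\qquad\dot\gamma_\bullet=0.
\]
All three terms in (3.7) are present when $c$, $\vartheta$ and $a'(x_\circ)$ are non-zero.

\subsection{A Poisson limit with independent scores}

Let $Y_{ij}=U_iV_{ij}$, where $U_i$ is uniform on $(0,1)$ and $V_{ij}$ is a symmetric sign. Then $Y_{ij}$ is uniform on $(-1,1)$ and $\Q\equiv0$. The variables $\psi_\tau(R_{ij})=-V_{ij}/2$ are i.i.d.\ and independent of the nodes, so the score has the same law as in case (b) of BLL. The estimator behaves differently.

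\begin{prop}
In this model, $m\widehat\beta$ converges in distribution to the unique minimiser $\mathbb T$ of
\[
t^\top\mathbb N+\frac{f_X(x_\bullet)}2\sum_k\int K(s_k,s_\bullet)\,\big(|z(s_k,s_\bullet)^\top t|-r_k\big)_+\,ds_\bullet. \tag{4.1}
\]
Here $\mathbb N\sim\mathsf N(0,\frac14f_W(w)\int zz^\top K^2ds)$, and the $(s_k,r_k)$ are the points of an independent Poisson process on $[-1,1]^d\times(0,\infty)$ with constant intensity $f_X(x_\circ)$. Moreover, $\Pp(\mathbb T_1\ge x)\ge e^{-Cx}$ for some $C$ and all large $x$. Hence $\Qh(w)$ is neither asymptotically normal nor asymptotically equivalent to its linear approximation.
\end{prop}

\subsection{A noisy slope}

When $\sigma_n=o(\varrho_n)$, Theorem 1(ii) says only that the error of the level is $o_P(\varrho_n)$. The next result shows that Assumptions 1--3 place no restriction on its limit law at finer scales.

\begin{prop}
Let $d=1$ and $K(s)=K_1(s_\circ)K_1(s_\bullet)$ with $K_1$ a symmetric density, and fix any bandwidth sequence, subject to Assumption 3. There are a model (2.1), fixed in $n$ and satisfying Assumptions 1 and 2, sample sizes $n_k$ and constants $a_k>0$ with the following properties. We have $\sigma_n\asymp m^{-1}$ and $\varrho_n\asymp m^{-1/2}$, and every probability law on $\R$ is the weak limit of some subsequence of $\{\Qh(w)-\Q(w)\}/a_k$, computed at $n=n_k$.
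\end{prop}

\section{Conclusion}

We have obtained the limit laws of the local linear dyadic quantile estimator with no condition on degeneracy. The level and slope estimates are jointly normal whenever their scale exceeds $1/m$. At the scale $1/m$, a Gaussian chaos and a Poisson process enter the limit, and each can make it non-normal. Three matters are not settled here. We do not determine which functions of the form (3.4) can occur. We do not prove uniqueness of the limiting minimiser when $x_\circ=x_\bullet$, $\mu\ne0$ and (3.6) fails. Finally, we do not construct confidence intervals.

\section*{Appendix A: Proofs of the asymptotic results}

Throughout, $n$ is large and $C$ is a finite constant that may change between occurrences. Let $\cA_\iota=\{(x,u):|x-x_\iota|_\infty\le h\}$ for $\iota\in\{\circ,\bullet\}$, and let $\cA=\cA_\circ\cup\cA_\bullet$. Then $\nu_n(\cA)\le C$. A node in $\cA_\iota$ has position $(x-x_\iota)/h$. The two windows either coincide or are disjoint. For a function $f$ of one node, write $\overline f=f-\E f(\xi_1)$.

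For $u_{ij}=u(\xi_i,\xi_j,V_{ij})$, put
\[
u^\flat(\xi)=\frac{n-1}m\E[u_{12}+u_{21}\mid\xi_1=\xi],\qquad \widetilde u_{ij}=u_{ij}-\E[u_{ij}|\xi_i]-\E[u_{ij}|\xi_j]+\E u_{ij}.
\]
The Hoeffding decomposition is
\[
\frac1m\sum_{i\ne j}u_{ij}=\frac{n(n-1)}m\E u_{12}+\sum_i\overline{u^\flat}(\xi_i)+D_n[u],\qquad D_n[u]=\frac1m\sum_{i\ne j}\widetilde u_{ij}. \tag{A.1}
\]
The two random terms are orthogonal. The $\widetilde u_{ij}$ of different unordered pairs are uncorrelated, so $\E|D_n[u]|^2\le2h^{-2d}\E|u_{12}|^2$. If $|u|\le M$ and $u$ vanishes unless both nodes lie in $\cA$, then
\[
|u^\flat|\le CMI_\cA,\qquad n\E|u^\flat|^2\le CMmh^{-2d}\E|u_{12}|. \tag{A.2}
\]

For $u_{ij}=K_{ij}Z_{ij}\psi_\tau(\varepsilon_{ij})$, write $g_n=u^\flat$ and $D_n=D_n[u]$. Lemma 1(i) gives $\E g_n=0$, so
\[
mS_n=\sum_ig_n(\xi_i)+D_n,\qquad|g_n|\le CI_\cA,\qquad\E|D_n|^2\le C. \tag{A.3}
\]
Since $\E|u_{12}-\widetilde u_{12}|^2=O(h^{3d})$, we also have
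\begin{align*}
\Var(D_n)={}&\tau(1-\tau)f_W(w)\int zz^\top K^2ds\\
&+h^{-2d}\,\E[\kappa_n(\xi_1,\xi_2)\kappa_n(\xi_2,\xi_1)Z_{12}Z_{21}^\top]+o(1). \tag{A.4}
\end{align*}
The second term is zero when $x_\circ\ne x_\bullet$.

\begin{proof}[\bf Proof of Theorem 1]
(i) The expansion of $\beta_n$ is Lemma 1(i), and (A.3) gives $\varrho_n^2\le C/m$. The bound $\widehat\beta-\beta_n=O_P(\varrho_n)$ follows from parts (ii) and (iii) by passing to subsequences.

\smallskip
(ii) Apply Lemma 1(ii) with $\delta=\varrho_n$. The node sum in (B.1) has variance $O(1/(m\varrho_n))=o(1)$, so Lemma 2(i) gives the linear representation. By (A.3),
\[
\varrho_n^{-1}S_n=(m\varrho_n)^{-1}\sum_ig_n(\xi_i)+o_P(1).
\]
The summands are i.i.d., centred and uniformly $o(1)$, and their covariances sum to $\Var(S_n)/\varrho_n^2+o(1)$. The Lindeberg theorem gives both normal limits.

\smallskip
(iii) We pass to subsequences without relabelling. By (A.3), $n\E|g_n|^2\le C$. Apply Lemma 1(ii) with $\delta=1/m$. Then $\phi_n(\xi;t)=t^\top g_n(\xi)+c_n(\xi;t)$ with $c_n\ge0$, and
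\[
\Lambda_n(t)=\frac12t^\top\V t+t^\top D_n+\sum_i\overline{\phi_n}(\xi_i;t)+o_P(1), \tag{A.5}
\]
\[
n\E c_n(\xi_1;t)\le C|t|^2,\qquad\int\phi(t)^2\,d\mu_n\le C(|t|^2+|t|^3). \tag{A.6}
\]

\emph{Step 1: large and small nodes.} For $\epsilon>0$, the compact set $\{\|\phi\|\ge\epsilon\}$ is covered by finitely many sets of the form $\{|\phi(t)|>\eta\}$ with $\eta>0$. By (A.6), its $\mu_n$-measure is bounded. We may thus assume that $\mu_n\to\mu$ vaguely, and $\mu$ inherits the second bound in (A.6). Choose $\epsilon_n\downarrow0$ with $\mu(\|\phi\|=\epsilon_n)=0$, slowly enough that
\begin{itemize}
\item $\mu_n(\|\phi\|>\epsilon_n)=o(\sqrt m)$;
\item the bounded Lipschitz distance between the restrictions of $\mu_n$ and $\mu$ to $\{\|\phi\|>\epsilon_n\}$ tends to zero.
\end{itemize}
Let $J_n(\xi)=I(\|\phi_n(\xi;\cdot)\|>\epsilon_n)$. Where $J_n=0$,
\[
0\le c_n(t)\le c_n(t)+c_n(-t)=\phi_n(t)+\phi_n(-t)\le2\epsilon_n(1+|t|^2),
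\]
and consequently $|g_n|\le C\epsilon_n$. By (A.6), $n\E[(1-J_n)c_n(t)^2]\to0$. Therefore
\[
\sum_i\overline{\phi_n}(\xi_i;t)=P_n(t)+t^\top L_n+o_P(1), \tag{A.7}
\]
where $P_n(t)=\sum_i\overline{J_n\phi_n}(\xi_i;t)$ and $L_n=\sum_i\overline{(1-J_n)g_n}(\xi_i)$.

\smallskip
\emph{Step 2: the limiting kernel.} The kernel $\kappa_n$ is bounded and supported in $\cA_\circ\times\cA_\bullet$. Write its singular value decomposition as
\[
\kappa_n=\sum_a\lambda_{n,a}\,e_{n,a}\otimes e_{n,a}',\qquad \lambda_{n,1}\ge\lambda_{n,2}\ge\cdots\ge0,\qquad\sum_a\lambda_{n,a}^2\le C,
\]
and let $\kappa_n^A$ be the sum of the first $A$ terms. If $\lambda_{n,a}>0$, then $e_{n,a}$ is supported in $\cA_\circ$ and $e'_{n,a}$ in $\cA_\bullet$. By the Cauchy--Schwarz inequality, both are bounded by $C/\lambda_{n,a}$. We may assume that $\lambda_{n,a}\to\lambda_a$ for each $a$. Let $A_\infty\le\infty$ be the number of positive $\lambda_a$.

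Map each $\xi\in\cA$ to the list consisting of its window label, its position, and the values $e_{n,a}(\xi)$ and $e_{n,a}'(\xi)$ for all $a$ with $\lambda_a>0$. Truncate the latter at $\pm2C/\lambda_a$; for each fixed $a$ this has no effect for large $n$. The lists lie in a compact metric product space $\cS$. Along a subsequence, the image of $\nu_n|_\cA$ converges weakly to a finite measure $\nu$. Under $\nu$ the position has a bounded Lebesgue density, and the coordinate functions $(e_a)$ and $(e_a')$ form two orthonormal systems. Define $\kappa=\sum_a\lambda_ae_a\otimes e_a'$, with partial sums $\kappa^A$.

Choose finite integers $A_n\uparrow A_\infty$ slowly enough that
\[
\sum_{a\le A_n}|\lambda_{n,a}^2-\lambda_a^2|\to0,\qquad\sup|\kappa_n^{A_n}|=o(m^{1/4}). \tag{A.8}
\]
Then $\lambda_{n,A_n+1}\to0$. This is clear if $A_\infty<\infty$, and otherwise follows from $\lambda_{n,a}^2\le C/a$. Put $D_n^*=D_n-D_n[z\kappa_n^{A_n}]$.

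Let $\mathcal F$ consist of the functions $e_a$ and $e_a'$ and their products with one position coordinate. For $f\in\mathcal F$, let $f_n$ be the corresponding function on $\cA$, extended by zero. Put $W_n(f)=m^{-1/2}\sum_i\overline{f_n}(\xi_i)$. The covariance of $W_n(f)$ and $W_n(f')$ tends to $\int ff'd\nu$. By a diagonal argument, we may assume that all covariances of $(L_n,W_n(f))_{f\in\mathcal F}$ converge and that $\Var(D_n^*)\to\Omega$. Let $(\mathbb L,\mathbb W(f))_{f\in\mathcal F}$ be centred Gaussian with the limiting covariances, and extend $\mathbb W$ to a white noise. Let $\mathbb N^*\sim\mathsf N(0,\Omega)$ and $\mathbb M$ be independent of this family and of each other.

\smallskip
\emph{Step 3: joint convergence.} A finite linear combination of the $P_n(t)$, $L_n$ and $W_n(f)$ has the form $\sum_iG(\xi_i)$, where $\E G=0$ and $G=x+y$. Here $x=J_n\sum_k\alpha_k\phi_n(t_k)$, and $y$ is a linear combination of $(1-J_n)g_n$ and the $m^{-1/2}f_n$, minus a constant. Since $\E g_n=0$ and $\E J_n=o(\sqrt m/n)$, this constant is $O(\sqrt m/n)$. It follows that $\sup|y|\to0$ and that $|y|\le Cm^{-1/2}$ where $J_n=1$. Moreover, $n\E y^2\to v$, the variance of the corresponding combination of $\mathbb L$ and the $\mathbb W(f)$. Now
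\[
n\E(e^{\ii G}-1)=n\E(e^{\ii x}-1-\ii x)+n\E(e^{\ii y}-1-\ii y)+n\E[(e^{\ii x}-1)(e^{\ii y}-1)].
\]
By Step 1, the first term tends to $\int(e^{\ii\chi}-1-\ii\chi)\,d\mu$, where $\chi=\sum_k\alpha_k\phi(t_k)$. The second tends to $-v/2$. The third is bounded by $Cm^{-1/2}n\E J_n=o(1)$. This identifies the limit of $(\E e^{\ii G})^n$.

For $\theta\in\R^p$, apply Lemma 3 to $G$ and
\[
u_{ij}=\theta^\top Z_{ij}\{K_{ij}\psi_\tau(\varepsilon_{ij})-\kappa_n^{A_n}(\xi_i,\xi_j)\}.
\]
Its size conditions follow from (A.8) and $\|\kappa_n^{A_n}\|_2\le\|\kappa_n\|_2\le C$. On the windows, $\theta^\top Z_{ij}$ is a bounded function of $\xi_i$ plus a bounded function of $\xi_j$. Hence the operator in Lemma 3 has norm at most $C\lambda_{n,A_n+1}\to0$. We conclude that, in finite-dimensional distributions,
\[
(P_n(t),L_n,W_n(f),D_n^*)\dto\Big(\int\phi(t)\,(\mathbb M-\mu)(d\phi),\ \mathbb L,\ \mathbb W(f),\ \mathbb N^*\Big). \tag{A.9}
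\]

\emph{Step 4: the chaos.} For $f,f'\in\mathcal F$,
\begin{align*}
D_n[f_n\otimes f_n']&=W_n(f)W_n(f')-\frac1m\sum_i\overline{f_n}(\xi_i)\overline{f_n'}(\xi_i)\\
&=W_n(f)W_n(f')-\int ff'd\nu+o_P(1). \tag{A.10}
\end{align*}
For fixed finite $A\le A_\infty$, each coordinate of $z\kappa_n^A$ is a finite combination of such products. Thus $D_n[z\kappa_n^A]\dto\mathbb I(z\kappa^A)$, jointly with (A.9). By (A.8),
\[
\limsup_n\E\big|D_n[z\kappa_n^{A_n}]-D_n[z\kappa_n^A]\big|^2+\E|\mathbb I(z\kappa)-\mathbb I(z\kappa^A)|^2\le C\sum_{a>A}\lambda_a^2 .
\]
Letting $A\uparrow A_\infty$ (Billingsley, 1999, Theorem 3.2), we obtain $D_n[z\kappa_n^{A_n}]\dto\mathbb I(z\kappa)$, jointly with (A.9). By (A.5) and (A.7), the finite-dimensional distributions of $\Lambda_n$ converge to those of (3.4), with $\mathbb N=\mathbb L+\mathbb N^*$.

\smallskip
\emph{Step 5: the minimiser.} By Lemma 2(ii), $\Lambda$ is convex and $\Lambda_n\dto\Lambda$ locally uniformly. Write
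\[
\Lambda(t)=\Lambda^0(t)+t^\top\mathbb G,\qquad\mathbb G=\mathbb N+\mathbb I(z\kappa).
\]
The function $\Lambda^0$ is convex and independent of $\mathbb G$. The Poisson integral has variance at most $C(|t|^2+|t|^3)$. Hence, as $R\to\infty$,
\[
R^{-2}\Lambda^0(Rt)\to\tfrac12t^\top\V t\quad\text{in probability}, \tag{A.11}
\]
and by Lemma 2(ii) this holds uniformly on $|t|=1$. Thus $\Pp\{\min_{|t|=R}\Lambda(t)>0\}\to1$. Lemma 2(ii) now gives (3.5) along a further subsequence.

\smallskip
(iv) If $\mu=0$, then $\Lambda$ is strictly convex. For the other two cases, note that the minimisers of $\Lambda^0(t)+t^\top y$ form the subdifferential at $-y$ of the convex conjugate of $\Lambda^0$. This set has at most one point for Lebesgue-almost every $y$ (Rockafellar, 1970, Theorems 23.5, 25.1 and 25.5). By independence, it suffices to show that $\mathbb G$ has a density. This is so if $\Omega$ is non-singular.

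Suppose that (3.6) holds. Conditioning on all the nodes gives, in the order of symmetric matrices,
\[
\Var(D_n^*)\ge\frac{n(n-1)}{m^2}\E\big[K_{12}^2Z_{12}Z_{12}^\top\Var\{\psi_\tau(\varepsilon_{12})|\xi_1,\xi_2\}\big]=\int_{[-1,1]^{2d}}zz^\top\omega_n\,ds,
\]
where $0\le\omega_n\le C$ and $\liminf\int\omega_n\,ds>0$. For $v\ne0$, the Lebesgue measure of $\{s\in[-1,1]^{2d}:|v^\top z|<\eta\}$ tends to zero with $\eta$. Hence $v^\top\Omega v>0$.

Now let $x_\circ\ne x_\bullet$. If $\kappa=0$, then $D_n^*=D_n$, and $\Omega$ is non-singular by (A.4). If $\kappa\ne0$, the density is provided by Lemma 4.

In both of these cases there are a vector $\theta$ with $\theta_1\ne0$ and a constant $C$ such that $E_R=\{|\mathbb G-R\theta|\le C\sqrt R\}$ has positive probability for all large $R$. If $\kappa\ne0$, Lemma 4 gives moreover $\Pp(E_R)\ge e^{-CR}$. The event $E_R$ is independent of $\Lambda^0$. By (A.11) and Lemma 2(i), under the conditional law given $E_R$, $\mathbb T_1/R\to-\theta_1/f_0$ in probability. Therefore
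\[
\Pp\{|\mathbb T_1|\ge R|\theta_1|/(2f_0)\}\ge\Pp(E_R)/2
\]
for large $R$. So the support of $\mathbb T_1$ is unbounded, and when $\kappa\ne0$ its tail is heavier than that of any normal law.
\end{proof}

\begin{proof}[\bf Proof of Theorem 2]
Identify $\cA$ with $\cS$ through label, position and $u$. Then $d\nu_n/d\nu\to1$ uniformly. When $W_{12}=w+hs$, we have $\varepsilon_{12}=R_{12}-B_n(s)$, and $B_n(s)=O(h^2)$ uniformly by Lemma 1(i). Hence
\[
g_{n,1}(\circ,s_\circ,\cdot)=\frac{n-1}n\int K(s)\,\Gamma_\circ(B_n(s),w+hs)\,f_X(x_\bullet+hs_\bullet)\,ds_\bullet. \tag{A.12}
\]
The same formula holds with $\circ$ and $\bullet$ interchanged. For the other coordinates of $g_n$, the integrand is multiplied by a coordinate of $s$.

(i) By (A.12), $g_{n,1}$ has a non-zero limit in $L^2(\nu)$. Thus $\sigma_n\asymp\varrho_n\asymp m^{-1/2}$, and Theorem 1(ii) applies.

(ii) Assumption 4 gives $\Gamma_\iota(B_n(s),w+hs)=h\,s^\top\dot\gamma_\iota+o(h)$ in $L^2(P_U)$, uniformly in $s$. Hence $\sqrt m\,g_n$ is bounded in $L^2(\nu)$, so that $mS_n=O_P(1)$, and $\sqrt m\,g_{n,1}\to cg$ in $L^2(\nu)$.

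Take $\delta=1/m$ in Lemma 1(ii) and fix $t$. By the definition of $c_n$ and Minkowski's inequality,
\begin{align*}
\|c_n(\cdot\,;t)\|_{L^2(\nu)}&\le C\max_\iota\sup_s\big\|\Gamma_\iota(B_n(s)+\tfrac Cm,w+hs)-\Gamma_\iota(B_n(s)-\tfrac Cm,w+hs)\big\|_2\\
&=O(1/m)+o(h).
\end{align*}
Thus $n\E c_n^2\le Cm\|c_n\|^2_{L^2(\nu)}\to0$. By (B.1) and Lemma 2(i), and since $mh^2=O(1)$, the left side of (3.7) equals $-mS_{n,1}/f_0+o_P(1)$. Decompose
\[
mS_{n,1}=\sum_ig_{n,1}(\xi_i)+D_n[\kappa_n]+D_n[K\psi_\tau(\varepsilon)-\kappa_n].
\]
By the continuity of $\Gamma$, $\kappa_n\to K\gamma$ in $L^2(\nu\otimes\nu)$. The variance of the last term therefore tends to that of $\mathbb N_0$, and Lemma 3 applies to this term with a zero operator. So it converges to $\mathbb N_0$, jointly with and independently of any finite family of sums $m^{-1/2}\sum_i\overline f(\xi_i)$ with fixed bounded $f$. These sums converge to $\mathbb W(f)$ by the Lindeberg theorem.

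Approximate $g$ in $L^2(\nu)$ by bounded functions, and $K\gamma$ in $L^2(\nu\otimes\nu)$ by finite sums of products of bounded functions. The limiting mean squared error that this causes in the first two terms is at most a constant times the squared approximation error. Using (A.10) as in Step 4, we obtain (3.7).

The three terms in (3.7) are uncorrelated, and $\Var\,\mathbb I(K\gamma)=f_W(w)\E\gamma^2\int K^2ds$. This gives the variance. If $\gamma=0$, the limit is normal. Otherwise, diagonalising the symmetrised kernel shows that the limit has an independent summand $\lambda(\eta^2-1)+a\eta$, with $\eta$ standard normal and $\lambda\ne0$. Its moment generating function is then not finite everywhere.
\end{proof}

\begin{proof}[\bf Proof of Proposition 1]
Here $\beta_n=0$, $g_n=0$ and $\kappa_n=0$, so Theorem 1(iii) applies. We have $\mathbb L=0$, and the law of $\mathbb N$ follows from (A.4).

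Let $\phi_{s_\circ,r}$ be the term of (4.1) contributed by a point $(s_\circ,r)$. It satisfies $\|\phi_{s_\circ,r}\|\le C/r$. Consider a node in $\cA_\circ$ with position $s_\circ$ and $U=r/m$. Averaging over the sign $V_{12}$ in (3.2) gives $\|\phi_n-\phi_{s_\circ,r}\|\to0$ uniformly. A node in $\cA_\bullet$ has $\|\phi_n\|\le C/m$. The intensity of $(s_\circ,r)$ tends to $f_X(x_\circ)\,ds_\circ\,dr$, and $\mu$ is the image of this measure. Finally,
\[
\int\phi(t)\,d\mu=\frac{f_W(w)}4\int K\,(z^\top t)^2ds=\frac12t^\top\V t,
\]
so (3.4) reduces to (4.1). The limit does not depend on the subsequence, and the minimiser is unique by Theorem 1(iv).

For the tail bound, let $E_M$ be the event that no point has $r_k\le M$. Its probability is $\exp\{-2^df_X(x_\circ)M\}$. Conditionally on $E_M$, the Poisson sum evaluated at $M\theta$ has variance $O(M^3)$. Computing its mean, we find that as $M\to\infty$,
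\[
M^{-2}\Lambda(M\theta)\to\frac{f_W(w)}4\int K\,(|z^\top\theta|-1)_+^2\,ds
\]
in conditional probability. The limit is positive on a sufficiently large sphere $|\theta|=R$. By convexity, $\Pp(|\mathbb T|\le RM\mid E_M)\to1$.

On $E_M$ we have $\mathbb T^\top\mathbb N\le\Lambda(\mathbb T)\le\Lambda(M\mathbf e_1)=M\mathbb N_1$. Let $\mathbb N_{-1}$ collect the remaining coordinates of $\mathbb N$. The event $\{\mathbb N_1<-2R|\mathbb N_{-1}|\}$ has a fixed positive probability and is independent of $E_M$. On the intersection of this event with $E_M$ and $\{|\mathbb T|\le RM\}$, the preceding inequality gives $\mathbb T_1\ge M/2$. This proves the bound. The linear approximation $-mS_{n,1}/f_0$ has a normal limit, and the last assertion follows.
\end{proof}

\begin{proof}[\bf Proof of Proposition 2]
\emph{The model.} Choose $C^1$ functions $\chi_l:\R\to[0,1]$, compactly supported in $\R\setminus\{0\}$ and equal to one on $\{1/l\le|y|\le l\}$. Let $\Psi_1,\Psi_2,\dots$ list, each infinitely often, the products $P\chi_l$ in which $P$ is an even polynomial with rational coefficients. Put $\epsilon_k=\{4k(1+\sup|\Psi_k'|)\}^{-1}$. Given $n_k$, let $\delta_k$ be the value of $m^{-1/2}$ at $n=n_k$, and define
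\[
a_k=\epsilon_k\delta_k,\qquad\eta_k=\epsilon_k^2\delta_k,\qquad\Delta_k(y)=a_k\Psi_k(y/\delta_k).
\]
Choose $n_1<n_2<\cdots$ inductively, each so large that
\begin{itemize}
\item $\delta_k\le\epsilon_k^{11}$, and the $\Delta_k$ have disjoint supports in $(-1,1)$;
\item for $l<k$, $\Delta_l$ vanishes on $[-k\delta_k,k\delta_k]$ and $\sup|\Delta_k|\le\eta_l$.
\end{itemize}
Then $F(y)=(1+y)/2+\sum_k\Delta_k(y)$ is a distribution function on $[-1,1]$ with $F(0)=1/2$. Since $|\Delta_k'|\le1/(4k)$, it has a continuous density with values in $[1/4,3/4]$.

Let $X_i$ be uniform on an interval whose interior contains $x_\circ$ and $x_\bullet$. Let $U_i$ be uniform on $(-1,1)$, and set
\[
Y_{ij}=F^{-1}\big(\tfrac12+\tfrac12U_i\operatorname{sgn}(X_j-x_\bullet)\big).
\]
Given $W_{ij}$, the outcome has distribution function $F$. Thus Assumptions 1 and 2 hold, with $\Q\equiv0$ and $\beta_n=0$. Almost surely, $\psi_\tau(Y_{ij})=-\frac12\operatorname{sgn}(U_i)\operatorname{sgn}(X_j-x_\bullet)$. By the symmetry of $K_1$, the first two coordinates of $g_n$ vanish. The third is a non-zero multiple of $K_1(s_\circ)\operatorname{sgn}(u)$ on $\cA_\circ$. Hence $\sigma_n\asymp1/m$ by (A.4), and $\varrho_n\asymp m^{-1/2}$. Theorem 1(ii) gives
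\[
\sqrt m\,\widehat\beta\dto(0,0,N)^\top, \tag{A.13}
\]
where $N$ is centred normal with positive variance.

\emph{The level equation.} Take $n=n_k$ and fix $R$. Define
\[
\Pi(\beta)=m^{-2}\sum_{i\ne j}K_{ij}\psi_\tau(Y_{ij}-Z_{ij}^\top\beta),\qquad\pi(\beta)=\E\Pi(\beta).
\]
Applying (A.1) and (A.2) to $\Pi(\beta)-\Pi(0)$, we get $\Var\,\Pi(\beta)\le C(m^{-2}+|\beta|/m)\le C\delta_k^3$ for $|\beta|\le2R\delta_k$. A grid of mesh $\eta_k$ in this ball has $O(\epsilon_k^{-6})$ points. By Chebyshev's inequality, $|\Pi-\pi|\le\eta_k$ on the whole grid, except with probability $O(\delta_k\epsilon_k^{-10})=o(1)$.

For each $|\beta|\le R\delta_k$ there are grid points $\beta^\pm$, within $C\eta_k$ of $\beta$, such that $z^\top\beta^-\le z^\top\beta\le z^\top\beta^+$ on $[-1,1]^2$. Then $\Pi(\beta^-)\le\Pi(\beta)\le\Pi(\beta^+)$. As $\pi$ is Lipschitz, it follows that $\sup_{|\beta|\le R\delta_k}|\Pi-\pi|=O_P(\eta_k)$.

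Optimality in the first coordinate gives $\Pi(\widehat\beta-\eta_k\mathbf e_1)\le0\le\Pi(\widehat\beta)$. Together with (A.13), this yields $\pi(\widehat\beta)=O_P(\eta_k)$. For $|\beta|\le R\delta_k$ and large $k$, the construction of $F$ gives
\[
\pi(\beta)=\frac{n-1}nf_W(w)\Big\{\frac{\beta_1}2+a_k\int K(s)\Psi_k(z^\top\beta/\delta_k)\,ds+O(\eta_k)\Big\}.
\]
Since $\eta_k=o(a_k)$, we conclude from (A.13) that, along the indices $k$ at which $\Psi_k$ equals a given $\Psi$,
\[
\Qh(w)/a_k\dto-2\int K_1(v)\Psi(vN)\,dv.
\]

\emph{All laws occur.} The set of subsequential limit laws is weakly closed. By dominated convergence, it contains the law of $-2\int K_1(v)P(vN)\,dv$ for every even polynomial $P$. The even moments of $K_1$ are positive, so these variables exhaust the polynomials in $N^2$. Every law on $\R$ is that of a Borel function of $N^2$. By the theorems of Lusin and Weierstrass, such a function is a limit in probability of polynomials in $N^2$.
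\end{proof}

\section*{Appendix B: Technical lemmas with proofs}

\begin{lemma}
Let Assumptions 1--3 hold.

(i) For large $n$, $\beta_n$ exists and is unique, $\E S_n=0$, and $\beta_n$ has the expansion in Theorem 1(i).

(ii) Let $1/m\le\delta=\delta_n\to0$, and put
\[
r_{ij}(t)=K_{ij}\int_0^{Z_{ij}^\top t}\{I(\varepsilon_{ij}\le\delta v)-I(\varepsilon_{ij}\le0)\}\,dv,\qquad c_n(\cdot\,;t)=r(t)^\flat.
\]
Then $0\le c_n\le C|t|$ and $n\E c_n\le Cm\delta|t|^2$. For each $t$,
\begin{align*}
&\frac1{(m\delta)^2}\sum_{i\ne j}K_{ij}\{\rho_\tau(\varepsilon_{ij}-\delta Z_{ij}^\top t)-\rho_\tau(\varepsilon_{ij})\}\\
&\qquad=\frac{t^\top S_n}\delta+\frac12t^\top\V t+\frac1{m\delta}\sum_i\overline{c_n}(\xi_i;t)+o_P(1). \tag{B.1}
\end{align*}
\end{lemma}

\begin{proof}[\bf Proof of Lemma 1]
(i) Let $\mathcal L(\beta)$ be the expectation of one summand of (2.2), divided by $h^{2d}$. It is convex, with gradient
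\[
\nabla\mathcal L(\beta)=\int Kz\,\{F_{Y|W}(z^\top\beta\,|\,w+hs)-\tau\}f_W(w+hs)\,ds,
\]
where $F_{Y|W}$ is the conditional distribution function. Put $\beta^0=(\Q(w),h\Q'(w)^\top)^\top$. Then
\[
z^\top(\beta^0+h^2t)-\Q(w+hs)=h^2\{z^\top t-\tfrac12s^\top\Q''(w)s+o(1)\}
\]
uniformly on the support of $K$. The odd moments of $K$ vanish, so $h^{-2}\nabla\mathcal L(\beta^0+h^2t)\to\V\{t-b_\tau(w)\mathbf e_1\}$ locally uniformly in $t$. By convexity, a minimiser exists and equals $\beta^0+h^2b_\tau(w)\mathbf e_1+o(h^2)$. It is unique because the Hessian there tends to $\V$. The first-order condition is $\E S_n=0$.

(ii) The identity of Knight (1998) reads
\[
\rho_\tau(x-y)-\rho_\tau(x)=y\psi_\tau(x)+\int_0^y\{I(x\le v)-I(x\le0)\}\,dv.
\]
It shows that the left side of (B.1) equals $t^\top S_n/\delta+(m^2\delta)^{-1}\sum_{i\ne j}r_{ij}(t)$. We have $0\le r_{12}(t)\le C|t|K_{12}$. Assumption 2 and part (i) give
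\[
\E r_{12}(t)\le Ch^{2d}\delta|t|^2,\qquad\E r_{12}(t)=h^{2d}\delta\{\tfrac12t^\top\V t+o(1)\}.
\]
The bounds on $c_n$ follow. In the decomposition (A.1) of $r(t)$, the term $D_n[r(t)]/(m\delta)$ has second moment $O(1/(m^2\delta))=o(1)$. This proves (B.1).
\end{proof}

\begin{lemma}
Let $F_n$ be random convex functions on $\R^p$ with minimisers $\widehat t_n$.

(i) If $F_n(t)=t^\top y_n+\frac12t^\top\V t+o_P(1)$ for each $t$, with $y_n=O_P(1)$, then $\widehat t_n=-\V^{-1}y_n+o_P(1)$.

(ii) If the finite-dimensional distributions of $F_n$ converge at rational points, then the limit extends to a convex function $F$, and $F_n\dto F$ locally uniformly. If also $\Pp\{\min_{|t|=R}F(t)>F(0)\}\to1$ as $R\to\infty$, then $\widehat t_n$ is tight, and in every joint limit $(F,\mathbb T)$ the point $\mathbb T$ minimises $F$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma 2]
Part (i) is the basic corollary of Hjort and Pollard (2011). For (ii), Skorokhod's representation makes the convergence almost sure at all rational points. Convex functions that converge to finite limits on a dense set converge locally uniformly to a convex function (Rockafellar, 1970, Theorem 10.8). If a convex function exceeds its value at $0$ everywhere on a sphere centred at $0$, its minimisers lie inside that sphere. This gives tightness. Finally, the set of pairs consisting of a function and one of its minimisers is closed.
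\end{proof}

\begin{lemma}
Let $G=G_n$ be a real function of one node with $\E G=0$ and $n\E G^2\le C$. Let $u=u_n$ be real and vanish unless both nodes lie in $\cA$, with $\sup|u|=o(m^{1/4})$ and $\E u_{12}^2\le Ch^{2d}$. Suppose that the operator on $L^2(\nu_n)$ with kernel $\E[u_{12}|\xi_1,\xi_2]$ has norm tending to zero. Then
\[
\E\exp\Big\{\ii\sum_jG(\xi_j)+\ii D_n[u]\Big\}=(\E e^{\ii G})^n\exp\{-\tfrac12\Var D_n[u]\}+o(1).
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma 3]
Put $q_{ij}=(\widetilde u_{ij}+\widetilde u_{ji})/m$, so that $D_n[u]=\sum_{i<j}q_{ij}$ and $\E[q_{12}|\xi_1]=0$. Let $k=\E[q_{12}|\xi_1,\xi_2]$ and $v=\E[q_{12}^2|\xi_1]$. Norms in this proof refer to the law of $\xi_1$. With $M=1+\sup|u|$,
\[
|q_{12}|\le CMm^{-1}\{I_\cA(\xi_1)+h^d\}\{I_\cA(\xi_2)+h^d\}.
\]
Centring does not increase an operator norm. Passing from $\nu_n$ to the law of $\xi_1$ multiplies it by $h^d$. Hence
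\[
n^2\E q_{12}^2\le C,\quad n^2\E q_{12}^4\le\frac{CM^4}{m^2}\to0,\quad n^3\E v^2\le\frac{CM^4}m\to0,\quad n\|k\|_{\rm op}\to0. \tag{B.2}
\]

Let $H_j=\sum_{i<j}q_{ij}$ and $G_j=G(\xi_j)$. Write $\E_{j-1}$ for expectation given all variables indexed by the first $j-1$ nodes. All bounds below are uniform in $j\le n$. Given $\xi_j$, the summands of $H_j$ are i.i.d.\ and centred. Thus $\E H_j^2\le C/n$ and $\E H_j^4\le n\E q_{12}^4+3n^2\E v^2=o(1/n)$. By the Cauchy--Schwarz inequality, $\E|H_j|^3+\E|G_j|H_j^2=o(1/n)$. Since $\E_{j-1}H_j=0$, a Taylor expansion gives
\[
\E_{j-1}e^{\ii(G_j+H_j)}=\E e^{\ii G}+\ii\,\E_{j-1}[(e^{\ii G_j}-1)H_j]-\tfrac12\E_{j-1}H_j^2+o_{L^1}(1/n).
\]

The middle expectation equals $\sum_{i<j}\{k(e^{\ii G}-1)\}(\xi_i)$, where $k$ acts as an operator. Its terms are i.i.d.\ and centred, so its $L^2$ norm is at most $\sqrt n\,\|k\|_{\rm op}\|G\|_2=o(1/n)$.

Next, let $k^{(2)}$ be the kernel of the square of this operator. Then
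\[
\E_{j-1}H_j^2=\sum_{i<j}v(\xi_i)+\sum_{i,l<j,\ i\ne l}k^{(2)}(\xi_i,\xi_l).
\]
The first sum has mean $(j-1)\E q_{12}^2$ and variance at most $n\E v^2=o(n^{-2})$. The second is completely degenerate, with second moment at most
\[
2n^2\|k^{(2)}\|_2^2\le2n^2\|k\|_{\rm op}^2\,\E q_{12}^2=o(n^{-2}).
\]
Since $\E e^{\ii G}=1+O(1/n)$, it follows that
\[
\E_{j-1}e^{\ii(G_j+H_j)}=\E e^{\ii G}\cdot\exp\{-\tfrac12(j-1)\E q_{12}^2\}+o_{L^1}(1/n).
\]
The leading term is non-random and has modulus at most one. Conditioning successively for $j=n,\dots,1$ therefore accumulates an error of $o(1)$. As $\sum_j(j-1)\E q_{12}^2=\Var D_n[u]$, the lemma follows.
\end{proof}

\begin{lemma}
In the proof of Theorem 1(iii), suppose that $x_\circ\ne x_\bullet$ and $\kappa\ne0$. Then $\mathbb G=\mathbb N+\mathbb I(z\kappa)$ has a Lebesgue density. Moreover, there is a vector $\theta$ with $\theta_1\ne0$ such that $\Pp(|\mathbb G-R\theta|\le C\sqrt R)\ge e^{-CR}$ for some $C$ and all large $R$.
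\end{lemma}

\begin{proof}[\bf Proof of Lemma 4]
The window label splits $\cS$ into $\cS_\circ$ and $\cS_\bullet$, and $\kappa$ is supported in $\cS_\circ\times\cS_\bullet$. Let $\mathsf K:L^2(\cS_\bullet)\to L^2(\cS_\circ)$ be its operator and $\lambda>0$ its norm. Let $\mathcal E$ be the eigenspace of $\mathsf K\mathsf K^*$ for the eigenvalue $\lambda^2$, which is finite-dimensional.

We first find a unit vector $e\in\mathcal E$ such that $\alpha e\notin\mathcal E$ for every non-constant affine function $\alpha$ of the position. The position is absolutely continuous, so a non-zero polynomial in it is non-zero $\nu$-almost everywhere. Measurable functions on $\cS_\circ$, modulo null sets, thus form a vector space over the field of rational functions of the position. Fix a basis of the span of $\mathcal E$ over this field. The degree of a rational function is that of its numerator minus that of its denominator. Define the degree of a non-zero element of the span as the largest degree of its non-zero coordinates. On $\mathcal E\setminus\{0\}$, this integer is bounded above by its maximum over a real basis of $\mathcal E$. Choose $e$ of maximal degree. Multiplication by a non-constant affine function raises the degree by one, so $e$ has the required property. Put $e'=\mathsf K^*e/\lambda$, so that $\mathsf Ke'=\lambda e$.

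Consider the bilinear map $B(x,y)=\iint z\kappa\,(x\otimes y)\,d\nu\,d\nu\in\R^p$. We claim that its differential at $(e,e')$ is onto. Suppose that $v\in\R^p$ annihilates the range. Write $v^\top z=\alpha(s_\circ)+\alpha'(s_\bullet)$, with $\alpha$ affine and $\alpha'$ linear. The identities $v^\top B(x,e')=0$ and $v^\top B(e,y)=0$, valid for all $x$ and $y$, say that
\[
\lambda\alpha e=-\mathsf K(\alpha'e'),\qquad\mathsf K^*(\alpha e)=-\lambda\alpha'e'.
\]
Hence $\mathsf K\mathsf K^*(\alpha e)=\lambda^2\alpha e$, and so $\alpha$ is constant. The second identity becomes $(\alpha+\alpha')e'=0$. The affine function $\alpha+\alpha'$ thus vanishes on a set of positive Lebesgue measure, and $v=0$. This proves the claim.

Choose finite-dimensional subspaces of $L^2(\cS_\circ)$ and $L^2(\cS_\bullet)$, containing $e$ and $e'$ respectively, on which the differential is still onto. Let $\eta$ be the standard normal vector of coordinates of $\mathbb W$ in orthonormal bases of these subspaces. Regressing $\mathbb N$ and the rest of $\mathbb W$ on $\eta$ gives
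\[
\mathbb G=B(\eta)+\Xi_1\eta+\Xi_0,
\]
where $B(\eta)$ is the homogeneous quadratic map induced by $B$, and $(\Xi_0,\Xi_1)$ is independent of $\eta$. By the claim, some $p\times p$ minor of the Jacobian of $B(\cdot)$ is a non-zero homogeneous polynomial of degree $p$. Whatever the value of $\Xi_1$, this is the leading part of the same minor for the map $\eta\mapsto\mathbb G$. That map therefore has rank $p$ almost everywhere, and it sends absolutely continuous laws to absolutely continuous laws. Conditioning on $(\Xi_0,\Xi_1)$ proves the first assertion.

Finally, let $\eta^0$ be the coordinate vector of $(e,e')$ and put $\theta=B(e,e')$, so that $\theta_1=\lambda$. The event $\{|\Xi_0|+|\Xi_1|\le C,\ |\eta-\sqrt R\,\eta^0|\le1\}$ has probability at least $e^{-CR}$ for large $R$. On this event, $\mathbb G=R\theta+O(\sqrt R)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

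Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2024). Fluctuations of quadratic chaos. \emph{Communications in Mathematical Physics} 405.

Billingsley, P. (1999). \emph{Convergence of Probability Measures}, 2nd ed. Wiley.

Bravo, F., Li, D. and Li, Z. (2026). Nonparametric dyadic quantile regression. arXiv:2610.25009.

Cattaneo, M. D., Feng, Y. and Underwood, W. G. (2024). Uniform inference for kernel density estimators with dyadic data. \emph{Journal of the American Statistical Association} 119, 2695--2708.

Chernozhukov, V. (2005). Extremal quantile regression. \emph{Annals of Statistics} 33, 806--839.

Chiang, H. D. and Sasaki, Y. (2023). On using the two-way cluster-robust standard errors. arXiv:2301.13775.

Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. \emph{Annals of Statistics} 49, 845--862.

Davezies, L., D'Haultf{\oe}uille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Preprint.

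de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75, 261--277.

Ding, W. (2026). Nonparametric subgraph regression. arXiv:2611.07240.

Doeblin, W. (1940). Sur l'ensemble de puissances d'une loi de probabilit\'e. \emph{Studia Mathematica} 9, 71--96.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Graham, B. S., Niu, F. and Powell, J. L. (2024). Kernel density estimation for undirected dyadic data. \emph{Journal of Econometrics} 240, 105336.

Gueyap Kounga, B. R. (2026). Nonseparable dyadic regression. arXiv:2310.12825, version of September 2026.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis} 14, 1--16.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

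Hounyo, U. and Lin, J. (2026). A two-way cluster-robust variance estimator for quantile regression. arXiv:2602.16376.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Annals of Statistics} 26, 755--770.

Knight, K. (2001). Limiting distributions of linear programming estimators. \emph{Extremes} 4, 87--103.

Le Minh, T. (2026). Uniform inference for $U$-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \emph{Econometric Theory} 7, 186--199.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Szegedy, B. (2011). Limits of kernel operators and the spectral regularity lemma. \emph{European Journal of Combinatorics} 32, 1156--1167.

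\endgroup
\end{document}
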